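# Stability of Spliced-Wavelet Variance Approximation in 1-D GMRF Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the bounded-error proposition of Malioutov, Johnson, Choi, and Willsky for low-rank variance approximation in one-dimensional Gaussian Markov random fields. The mean-square error is a weighted average, and the Cauchy–Schwarz inequality bounds each quantity being averaged. This settles exponential decay and power-law decay of exponent $p>1/2$, with no use of vanishing moments. For monotone covariance tails and a fixed number of scales, one vanishing moment and a telescoping sum control the error from spliced wavelets for every $p>0$. In the remaining case, where $p\le 1/2$ and the coarse scaling vectors are also spliced periodically, we show that the proposition is false as stated.**

***Index Terms*—Approximate variances, Gaussian Markov random fields, stochastic probing, wavelets.**

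## I. Introduction

A Gaussian Markov random field (GMRF) is specified by its information matrix $J$, and its marginal variances are the diagonal entries of $P=J^{-1}$. In large models one can often solve a few linear systems in $J$ but cannot invert it. Malioutov, Johnson, Choi, and Willsky [1] therefore approximate the variances by the diagonal of $J^{-1}BB^T$, where $B$ has few columns. For long-range correlations they build each column by *splicing*, that is, by adding well-separated members of a wavelet basis with random signs.

Their main guarantee [1, Proposition 1] concerns 1-D fields with exponential or power-law covariance decay, and wavelets with at least one vanishing moment. It asserts that the mean-square error remains bounded as the field grows, and that a large separation makes it arbitrarily small. The argument in [1, Appendix A] estimates the amplitude and the decay of the response to a wavelet at each scale, compares the aliased sums between scales, and sums the results. It is carried out once for each decay law, with further cases for the power law. We are not aware of a different proof in the later literature.

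Random signs were used for traces by Hutchinson [2] and for diagonals by Bekas, Kokiopoulou, and Saad [3]. Tang and Saad [4] extract the diagonal of an inverse by graph coloring. Frommer, Rinelli, and Schweitzer [5] analyze the combination of coloring and random signs for traces, in the standard basis. Schäfer and Owhadi [6] color a multiresolution basis for a different purpose, the recovery of elliptic solution operators. Methods specific to GMRFs are reviewed in [7].

Our proof starts from the observation that the weights in the error formula of [1] sum to one. It is therefore enough to bound the interference within a single group of spliced vectors, and no comparison or summation of scales is needed. The tools for this are standard. Bounding an error by the squared tail of the covariance is familiar for the standard basis [1, Sec. III-B], [8]. Subtracting a constant against a wavelet, and so bounding its coefficient by a local variation, is classical [9], [10]. We prove everything that the argument uses.

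One case of the proposition needs a correction. The coarsest block of the basis consists of scaling vectors, which have no vanishing moment, whereas [1, Appendix A] applies the vanishing-moment estimate to every block. If that block is spliced with a fixed period and the power-law exponent satisfies $p\le1/2$, the error diverges. We prove this, and we prove the proposition in all the other cases.

Section II describes the approximation and the assumptions. Section III derives the error formula and states the results. Appendix A contains the proof of stability. Appendices B and C, which that proof does not use, treat the divergent case and a growing number of scales.

## II. Low-Rank Variance Approximation

### A. Wavelet-Based Construction of $B$

The nodes are $1,\dots,N$. Let $W$ be the orthogonal $N\times N$ matrix of a compactly supported discrete wavelet basis. Its columns $W_k$ are the wavelets at each scale and the scaling vectors at the coarsest scale. Column $W_k$ vanishes outside an interval $I_k$ of at most $L$ nodes. As in [1], the number of scales is fixed while $N$ grows, so $L$ is a constant. If the family has $m\ge1$ vanishing moments, then the entries of each wavelet sum to zero.¹

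The columns are partitioned into *colors*. A color consists either of wavelets from one scale or of scaling vectors. We write $k\sim l$ if $k\ne l$ and the two columns have the same color. The coloring has *separation* $D$, a positive integer, if

$$\operatorname{dist}(I_k,I_l)\ge D\qquad\text{whenever } k\sim l. \tag{1}$$

In particular, spliced columns have disjoint supports, as [1] requires. Measuring separation between the centers of the intervals instead would change $D$ by at most $L$.

Let the $\sigma_k$ be independent uniform signs. The matrix $B$ has one column for each color $c$, and the approximation is $\hat P$, where

$$B_c=\sum_{k\in c}\sigma_kW_k,\qquad \hat P=PBB^T.$$

We say that the scaling vectors are *unspliced* if each has its own color.

¹ Edge effects are disregarded in [1]. Our description includes the Haar basis and boundary-adapted bases that keep a vanishing moment. Periodized bases are covered at the end of Appendix A.

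### B. Correlation Decay

The hypothesis of [1, Proposition 1] is made explicit in its proof: outside a neighborhood of the diagonal,

$$P_{ij}=A\beta^{|i-j|}\quad\text{or}\quad P_{ij}=A|i-j|^{-p},\qquad |i-j|\ge r. \tag{2}$$

Here $A>0$, $0<\beta<1$, $p>0$, and the integer $r\ge1$ do not depend on $N$. The entries with $|i-j|<r$ are understood to be uniformly bounded. As in [1, Sec. IV-C], the analysis involves only $P$, and makes no assumption on the sparsity of $J$.

For stability we need only two consequences of (2). The first, after enlarging $A$, is the bound

$$|P_{ij}|\le g(|i-j|)\ \text{ for all } i,j,\qquad g(n)=A\beta^n\ \text{ or }\ g(n)=A\max(n,1)^{-p}. \tag{3}$$

This bound also covers the exponential law with $-1<\beta\le0$. The second is that $P$ has *monotone tails*: for $|i-j|\ge r$, the entry $P_{ij}$ is nonnegative and does not increase as $j$ moves away from $i$ on either side. Neither condition requires stationarity.

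## III. Error Analysis

### A. Properties of the Approximation $\hat P$

Put $R=PW$ and $E=\hat P-P$. Expanding $BB^T$ and using $WW^T=I$ gives

$$E_{ii}=\sum_l\sum_{k\sim l}\sigma_k\sigma_lR_{ik}W_{il}. \tag{4}$$

*1) Unbiased:* Each product $\sigma_k\sigma_l$ in (4) has mean zero, so $\mathbb E_\sigma[\hat P_{ii}]=P_{ii}$.

*2) Variance of the Approximations:* If $k\sim l$, then at most one of $W_{ik}$ and $W_{il}$ is nonzero. Hence each unordered pair $\{k,l\}$ contributes at most one term to (4). The sign products of distinct pairs are orthonormal random variables, so

$$v_i\triangleq\mathbb E_\sigma[E_{ii}^2]=\sum_lW_{il}^2\,S_{il},\qquad S_{il}\triangleq\sum_{k\sim l}R_{ik}^2. \tag{5}$$

This is the error formula [1, (24)]. We write $v_i^{\mathrm w}$ for the part of the sum in which $W_l$ is a wavelet. If the scaling vectors are unspliced, then $v_i=v_i^{\mathrm w}$.

### B. Stability

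We call an error *stable* if, for each separation $D\ge1$, it has a finite bound independent of $N$, $i$, and the coloring, and this bound tends to zero as $D\to\infty$. These are the two conclusions of [1, Proposition 1].

*Proposition 1 (Bounded Errors):* Assume (1) and (3).

a) If the decay is exponential, or a power law with $p>1/2$, then $v_i$ is stable, and

$$v_i\le2\sum_{n\ge D}g(n)^2. \tag{6}$$

b) Suppose that $P$ has monotone tails, that $m\ge1$, and that the number of scales is fixed. Then $v_i^{\mathrm w}$ is stable for exponential decay and for every $p>0$, and

$$v_i^{\mathrm w}\le4L\,g(D)^2\qquad\text{for } D\ge r. \tag{7}$$

In particular, $v_i$ is stable if the scaling vectors are unspliced.

The proof is in Appendix A. Under (2), the only case left is $p\le1/2$ with spliced scaling vectors. There the conclusion fails for the cyclic coloring used in [1], whatever the number of vanishing moments.

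*Proposition 2 (Divergence at the Coarsest Scale):* Let $P$ obey the power law in (2) with $0<p\le1/2$. Fix the number of scales, and color the scaling vectors cyclically with a fixed number of colors, subject to (1). Then $\max_iv_i\to\infty$ as $N\to\infty$.

Appendix B proves this and exhibits such a covariance.

### C. Growing Number of Scales

Leaving the scaling vectors unspliced is cheap only if there are few of them, which requires the number of scales to grow with $N$. The bound (6) already allows this. The following supplement does the same for the wavelet error, under the normalization that is also used in [1, Appendix A].

*Proposition 3 (Uniformity in Scale):* Assume (1), (2), and $m\ge1$. Suppose there are constants $K,\rho,\kappa>0$ such that, at each scale $s$:

- the wavelet intervals have at most $L_s=K2^{s-1}$ nodes;
- those of the same color are at distance at least $\rho L_s$;
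- $\sum_lW_{il}^2\le\kappa/L_s$ for all $i$, where the sum is over the wavelets at scale $s$.

Then $v_i^{\mathrm w}\le C\kappa/\rho$, where $C$ depends only on the constants in (2) and the bound near the diagonal. If $P_{ij}=\beta^{|i-j|}$ for all $i,j$, one may take $C=1$.

The proof is in Appendix C. As an example, let $N$ be a power of two, and take the full Haar basis with $M\ge2$ cyclic colors per scale. Then $\kappa=1$, $\rho=M-1$, and there is only one scaling vector. For the Markov chain with $P_{ij}=\beta^{|i-j|}$, at most $M\log_2N+1$ linear solves give $v_i\le1/(M-1)$, for every correlation length.

## IV. Conclusion

The stability of the spliced-wavelet approximation in 1-D rests on three facts: the rows and columns of $W$ have unit norm, spliced vectors have separated supports, and wavelets sum to zero. The first two suffice for exponential decay and for $p>1/2$. When the tails are monotone, the third controls the wavelet error for all $p>0$. It does not apply to the scaling vectors, which should be left unspliced when $p\le1/2$.

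## Appendix A
## Proof of Stability

We prove Proposition 1. Since $W$ is orthogonal, $\sum_lW_{il}^2=1$. By (5), it is therefore enough to bound $S_{il}$ when $W_{il}\ne0$, for all columns $l$ in part a) and for wavelets in part b). Fix such $i$ and $l$. Then $i\in I_l$, so *the intervals $I_k$ with $k\sim l$ are disjoint and lie at distance at least $D$ from $i$.*

*Part a).* Since $\|W_k\|_2=1$, the Cauchy–Schwarz inequality gives $R_{ik}^2\le\sum_{j\in I_k}P_{ij}^2$. Hence

$$S_{il}\le\sum_{|j-i|\ge D}P_{ij}^2\le2\sum_{n\ge D}g(n)^2,$$

which is the tail of a convergent series.

*Part b).* Let $T_k=\sum_{j:\ j,j+1\in I_k}|P_{i,j+1}-P_{ij}|$ be the variation of row $i$ on $I_k$, and pick any node $a\in I_k$. The wavelet $W_k$ sums to zero, so we may subtract $P_{ia}$ from the row before applying Cauchy–Schwarz:

$$R_{ik}^2\le\sum_{j\in I_k}(P_{ij}-P_{ia})^2\le|I_k|\,T_k^2. \tag{8}$$

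Thus $S_{il}\le L\big(\sum_{k\sim l}T_k\big)^2$. If $D\ge r$, the row is nonnegative and monotone from distance $D$ onward. Its variation there telescopes to at most $g(D)$ on each side of $i$. So $\sum_{k\sim l}T_k\le2g(D)$, which proves (7), and $g(D)\to0$. If $D<r$, at most $2r$ further increments enter, each of size at most $2A$, and the bound is still independent of $N$ and $i$. ∎

*Periodized bases:* If the intervals may wrap around the ends of the field, part a) is unchanged. In part b), at most one interval of each color wraps, since any such interval contains node $1$. The first inequality of part a) bounds its term by $Lg(D)^2$, so (7) holds with $5$ in place of $4$.

## Appendix B
## Divergence for Spliced Scaling Vectors

We prove Proposition 2. Away from the edges, the scaling vectors are equally spaced translates of one finitely supported vector. Its entries have a nonzero sum, because each low-pass filtering step multiplies that sum by $\sqrt2$.

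Fix one such translate $W_l$ and a node $i$ with $W_{il}\ne0$, both independent of $N$. For a fixed period $h$, the color of $l$ contains the translates of $W_l$ by $th$ for $t=1,\dots,t_N$, where $t_N\to\infty$. For large $t$, the response at $i$ to the $t$th translate is

$$A\sum_{j\in I_l}W_{jl}\,(th+j-i)^{-p}=A(th)^{-p}\Big(\sum_jW_{jl}+o(1)\Big).$$

Since $\sum_tt^{-2p}=\infty$, we obtain $v_i\ge W_{il}^2S_{il}\to\infty$. ∎

Such covariances exist. Take $P_{ii}=3$ and $P_{ij}=|i-j|^{-p}$ for $i\ne j$. Positive definiteness follows from Pólya's convexity argument [11], which we recall. The sequence $f(0)=2$, $f(n)=n^{-p}$ is convex and tends to zero. Its second differences $c_t=f(t-1)-2f(t)+f(t+1)$ are therefore nonnegative, and summing them twice gives

$$(P-I)_{ij}=f(|i-j|)=\sum_{t\ge1}c_t\max(t-|i-j|,0).$$

The matrix multiplying $c_t$ is the Gram matrix of the indicators of the sets $\{i,\dots,i+t-1\}$. Hence $P\succeq I$.

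## Appendix C
## A Bound Independent of the Number of Scales

We prove Proposition 3. Fix $i$, let $\delta_j=P_{i,j+1}-P_{ij}$, and let $n_j$ be the distance from $i$ to $\{j,j+1\}$. For a wavelet $W_k$ at scale $s$, (8) and Cauchy–Schwarz give

$$R_{ik}^2\le L_s^2\sum_{j:\ j,j+1\in I_k}\delta_j^2.$$

We insert this in (5) and use the separation of the intervals of each color:

$$v_i^{\mathrm w}\le\kappa\sum_sL_s\sum_{j:\ n_j\ge\rho L_s}\delta_j^2
=\kappa\sum_j\delta_j^2\sum_{s:\ L_s\le n_j/\rho}L_s
\le\frac{2\kappa}{\rho}\sum_jn_j\delta_j^2.$$

The last step holds because $L_s$ doubles from one scale to the next.

Each value of $n_j$ occurs at most twice, and the terms with $n_j<r$ are uniformly bounded. For $n_j\ge r$, (2) gives $|\delta_j|\le A\beta^{n_j}$ or $|\delta_j|\le Ap\,n_j^{-p-1}$. In both cases the final sum is bounded independently of $N$ and $i$. If $P_{ij}=\beta^{|i-j|}$, it is at most

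$$2(1-\beta)^2\sum_{n\ge0}n\beta^{2n}=\frac{2\beta^2}{(1+\beta)^2}\le\frac12,$$

which gives $C=1$. ∎
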